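# Affine variational inequalities and PPAD-completeness of symmetric word equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Given positive integers $r_1,\ldots,r_m$ and positive definite matrices $A_1,\ldots,A_m,Q$, the symmetric word equation
$$X^{r_m}A_m\cdots X^{r_1}A_1X^{r_1}\cdots A_mX^{r_m}=Q$$
has a positive definite solution. Gowda and Sossa derived this theorem of Hillar and Johnson from an existence theorem for variational inequalities. We ask whether the reduction can be reversed. Unless $m=1$, or $m=2$ and $r_1=r_2$, we show that every affine variational inequality over a cube reduces in polynomial time, to any prescribed accuracy, to a word equation with the given exponents.

This yields a dichotomy. Fix the exponents, let the size of the matrices vary, and write the data and a tolerance in binary. Then finding a positive definite $X$ whose residual is within the tolerance takes polynomial time in the two exceptional cases and is PPAD-complete in all others, for both real and complex matrices. In particular, this problem is PPAD-complete for $XAX^2BX^2AX=Q$. Our hard instances use an exponentially small tolerance and one exponentially ill-conditioned matrix.

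**Key Words:** Word equation, variational inequality problem, positive definite matrix, PPAD, cusp

**Mathematics Subject Classification:** 15A24, 90C33, 68Q17

## 1 Introduction

Our starting point is the last section of [6], where Gowda and Sossa study the symmetric word
$$S(X):=X^{r_m}A_m\cdots X^{r_2}A_2X^{r_1}A_1X^{r_1}A_2X^{r_2}\cdots A_mX^{r_m}\tag{1}$$
in positive definite letters $A_1,\ldots,A_m$. Its degree is $\gamma:=2(r_1+\cdots+r_m)$. They turn the equation $S(X)=Q$ into a complementarity problem and solve it by their theory of weakly homogeneous variational inequalities. This recovers the existence theorem of Hillar and Johnson [7] and extends it to Euclidean Jordan algebras.

Word equations look far more special than variational inequalities. They involve a single monomial, and all the data are positive definite. So it is natural to ask whether the method is stronger than the problem requires. *Can the reduction be reversed, so that a method for solving word equations also solves variational inequalities?*

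To make this precise, fix positive integers $\mathbf r=(r_1,\ldots,r_m)$. Let $\mathrm{WORD}(\mathbf r)$ be the problem of finding, from rational data and a tolerance $\mu$ written in binary, a positive definite $X$ with $\|S(X)-Q\|\le\mu$. Call $\mathbf r$ *elementary* if $m=1$, or if $m=2$ and $r_1=r_2$. We prove the following.

- If $\mathbf r$ is not elementary, every affine variational inequality over a cube can be encoded in polynomial time, to any prescribed accuracy, in an instance of $\mathrm{WORD}(\mathbf r)$. Every solution $X$ of that instance gives an approximate solution of the inequality: apply an affine map to $X^{\gamma/2}$ and project onto the cube (Theorem 5.2).

- $\mathrm{WORD}(\mathbf r)$ is solvable in polynomial time if $\mathbf r$ is elementary, and is PPAD-complete otherwise (Theorem 7.1).

Thus, for each choice of exponents, either the solution has a closed form, or the problem is as hard as finding a Nash equilibrium of a bimatrix game [4, 11].

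Earlier work concerns existence, uniqueness and closed forms. Lawson and Lim [10] proved uniqueness up to degree five by contraction arguments. Armstrong and Hillar [1] showed that the Brouwer degree is one, and found a $3\times3$ equation of degree six with several solutions. Hillar, Levine and Rhea [8] exhibited word equations that are not solvable by radicals. Neither nonuniqueness nor the lack of a formula implies computational hardness, and a Newton iteration converged in all the experiments reported in [7, Section 6]. We know of no earlier complexity lower bound for these equations.

The proof has three steps. We first find a $2\times2$ word equation whose only solution is a cusp point, so that the equation responds to a small perturbation by taking its cube root. We then place $n$ copies of it on widely separated scales and show that the direct sum has no new solutions. Finally, we couple the copies weakly so that they solve a prescribed system $w_i^3+\sum_jM_{ij}w_j+p_i=0$.

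That weakly coupled cusps lead to cubic systems is known from bifurcation theory; see Hoppensteadt and Izhikevich [9]. The work here is to produce such a cusp in a word equation, to make the couplings act in one direction at a time, and to control all solutions with estimates that are explicit in $n$.

## 2 Preliminaries

We write $\mathcal S^n$ and $\mathcal H^n$ for the real symmetric and complex Hermitian matrices of order $n$. The spectral norm is $\|\cdot\|$, and eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. For a vector $w$, we let $w^{[k]}$ be its entrywise $k$th power. Orthogonal projection onto a closed convex set $E$ is denoted by $\Pi_E$.

### 2.1 Words with two exponents

*In Lemma 2.1 and Sections 3–5, $r>s>0$ are fixed rational numbers with $r+s=1$.* We put
$$W(Y;A,B):=Y^rAY^sBY^sAY^r\qquad(Y\succeq0).$$
The letters $c,C$ denote positive constants that depend only on the exponents and may change from line to line.

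**Lemma 2.1.** *Suppose $\kappa^{-1}I\preceq A,B\preceq\kappa I$, and let $W=W(Y;A,B)$. Then, for every $k$,*
$$\kappa^{-3k}\prod_{i\le k}\lambda_i(Y)^2\le\prod_{i\le k}\lambda_i(W)\le\kappa^{3k}\prod_{i\le k}\lambda_i(Y)^2 .$$

*Proof.* Let $G=Y^rAY^s$, so that $W=GBG^*$. Clearly $\|G\|\le\kappa\|Y\|$. Testing on a top eigenvector of $Y$ gives $\|G\|\ge\kappa^{-1}\|Y\|$. This proves the case $k=1$. The general case follows by applying it to $k$th exterior powers. □

### 2.2 Search problems

All inputs are rational and written in binary.

- $\mathrm{WORD}(\mathbf r)$: given positive definite $A_1,\ldots,A_m,Q$ of any order and $\mu>0$, find a rational $X\succ0$ with $\|S(X)-Q\|\le\mu$. In the real version all matrices lie in $\mathcal S^n$. In the complex version they lie in $\mathcal H^n$ and have rational real and imaginary parts.

- $\mathrm{AVI}$: given $L\in[-1,1]^{d\times d}$, $q\in[-1,1]^d$ and $0<\nu<1$, find $y\in[-1,1]^d$ with $\langle Ly+q,x-y\rangle\ge-\nu$ for all $x\in[-1,1]^d$.

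Any affine variational inequality over a cube takes the second form after rescaling. For the class PPAD, see [11]. We use two known results.

**(F1)** AVI is PPAD-hard [2, Section 3]. There the problem is called LinVI and is stated on $[0,1]^d$.

**(F2)** Consider a family of self-maps of rational boxes that can be evaluated exactly at rational points in polynomial time, with Lipschitz constants at most exponential in a polynomial of the input size. Finding $z$ with $\|T(z)-z\|_\infty\le\omega$, for $T$ in the family and $\omega$ given in binary, is in PPAD [5, Proposition 2.2].

We also use the standard fact that fixed rational powers of a positive definite rational matrix, and the matrix obtained by clipping the eigenvalues of a rational Hermitian matrix to an interval, can be computed to $b$ bits in time polynomial in $b$ and the input size.

## 3 A word equation that extracts cube roots

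Given positive definite $2\times2$ matrices $A_0,B_0$, write $W_0(Y):=W(Y;A_0,B_0)$ and
$$\Delta(Y)[E]:=Y^rA_0\big(EB_0Y^s+Y^sB_0E^*\big)A_0Y^r,\qquad J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

**Theorem 3.1.** *There exist positive definite $A_0,B_0,Y_0\in\mathcal S^2$, a matrix $K\in\mathcal S^2$, and real-linear functionals $\varphi,\psi$ on $\mathcal H^2$, all with algebraic coefficients, such that the following hold with $Q_0:=W_0(Y_0)$.*

*(a) Suppose $0\preceq Y\in\mathcal H^2$ and $R:=W_0(Y)-Q_0$ satisfies $\|R\|\le c$. Then, with $u:=\psi(Y-Y_0)$,*
$$|u|\le C\|R\|^{1/3},\qquad \|Y-Y_0-uK\|\le C\|R\|^{2/3},\qquad |u^3-\varphi(R)|\le C\|R\|^{4/3}.$$

*(b) $K$ is not a multiple of $Y_0$, and $\varphi(\Delta(Y_0)[J])\ne0$.*

*Proof.* The assertion is a first-order statement over the ordered field of real numbers. By Tarski's transfer principle [3], it suffices to prove it without requiring algebraic coefficients.

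*Step 1: a limit equation.* Let $\theta:=r-s$. For real $k,h$ in a bounded set and small $\delta>0$, put
$$A=\begin{bmatrix}1&k\delta^\theta\\k\delta^\theta&1\end{bmatrix},\quad D=\begin{bmatrix}1&0\\0&\delta\end{bmatrix},\quad g=\begin{bmatrix}1&h\\0&1\end{bmatrix},\quad B=(gD)^{-1}(gD)^{-T}.$$
Let
$$G=Y^rAY^s,\qquad \Theta=D^{-1}GD^{-1}g^{-1},\qquad T=\Theta\Theta^*=D^{-1}W(Y;A,B)D^{-1}.$$
We study the equation $W(Y;A,B)=D^2$, that is, $T=I$.

If $Y=x_1vv^*+\delta^2x_2v'v'^*$ with $v,v'$ orthonormal, then
$$\begin{aligned}G={}&x_1(v^*Av)vv^*+\delta^2x_2(v'^*Av')v'v'^*\\&+\delta^{1-\theta}x_1^rx_2^s(v^*Av')vv'^*+\delta^{1+\theta}x_1^sx_2^r(v'^*Av)v'v^*.\end{aligned}\tag{2}$$
Take $v$ and $v'$ to be the normalizations of $(1,\delta\ell)^T$ and $(-\delta\bar\ell,1)^T$, where $\ell\in\mathbb C$. Then $(x_1,x_2,\ell)$ are local coordinates for $Y$ wherever $x_1>\delta^2x_2$. As $\delta\to0$,
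$$D^{-1}v\to(1,\ell)^T,\qquad \delta D^{-1}v'\to e_2,\qquad \delta^{-\theta}v^*Av'\to k.$$
Therefore, locally uniformly and with all derivatives in $(x_1,x_2,\ell,k,h)$,
$$\Theta\to\begin{bmatrix}1&0\\ \ell&1\end{bmatrix}\begin{bmatrix}x_1&x_1\zeta\\0&x_2\end{bmatrix},\qquad \zeta:=\bar\ell+k(x_2/x_1)^s-h.\tag{3}$$
We refer to this limit as the case $\delta=0$. In it,
$$T_{11}=x_1^2(1+|\zeta|^2),\qquad\det T=(x_1x_2)^2,\qquad T_{12}=x_1x_2\zeta+T_{11}\bar\ell .$$
The equations $T_{11}=\det T=1$ determine $x_1,x_2$ from $\zeta$ with nonsingular Jacobian. They then give
$$T_{12}=2\zeta-k(1+|\zeta|^2)^s+h.\tag{4}$$

*Step 2: the cusp.* Put
$$z:=\operatorname{Re}\zeta,\qquad \eta:=(T_{11}-1,\ \det T-1,\ \operatorname{Im}T_{12}).$$
By (4), when $\delta=0$, the pair $(z,\eta)$ is a local coordinate system at each point of the curve $\eta=0$. On this curve $\operatorname{Re}T_{12}$ equals
$$f_0(z)=2z-k\rho(z)+h,\qquad\rho(z):=(1+z^2)^s.$$
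Since $\rho''(z)=2s(1+z^2)^{s-2}(1-\theta z^2)$, the function $\rho'$ attains its global maximum only at $z_0=\theta^{-1/2}$, and $\rho'''(z_0)<0$. Let $k_0=2/\rho'(z_0)$ and $h_0=k_0\rho(z_0)-2z_0$. For these parameters $f_0$ is strictly increasing, and
$$f_0(z_0)=f_0'(z_0)=f_0''(z_0)=0<f_0'''(z_0).$$
The Jacobian of $(f_0,f_0',f_0'')$ with respect to $(h,k,z)$ at this point is triangular, with diagonal $1,-\rho'(z_0),f_0'''(z_0)$. It is thus nonsingular.

For small $\delta$, and $(k,h)$ near $(k_0,h_0)$, the pair $(z,\eta)$ remains a coordinate system on a fixed neighborhood $\mathcal O$ of this point in $(x_1,x_2,\ell)$-space. The restriction $f_\delta$ of $\operatorname{Re}T_{12}$ to $\eta=0$ tends to $f_0$ with all derivatives. Hence there are $(h_\delta,k_\delta,z_\delta)\to(h_0,k_0,z_0)$ at which $f_\delta=f_\delta'=f_\delta''=0$. We use these parameters from now on.

We may take $\mathcal O$ so small that $f_\delta'''>0$ throughout. Then $T=I$ has exactly one solution in $\mathcal O$; call the corresponding matrix $Y_0$. Complex conjugation preserves both $z$ and the curve $\eta=0$, so this curve consists of real matrices. In particular, $Y_0$ and the tangent vector $K:=\partial Y/\partial z$ at $Y_0$ are real.

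*Step 3: there is no other solution.* Take any solutions along a sequence $\delta\to0$. Write them as in (2), with $x_1\ge\delta^2x_2$ and arbitrary orthonormal $v,v'$. The matrix $\Theta$ is unitary and $\det G>0$, so
$$\Theta=\begin{bmatrix}a&-\bar b\\b&\bar a\end{bmatrix},\qquad |a|^2+|b|^2=1,\qquad x_1x_2\det A=1.$$
As $G=D\Theta gD$ and $\|G-Y\|\le|k|\delta^\theta\|Y\|$, we get $Y=a\,e_1e_1^T+o(1)$ and $x_1=|a|+o(1)$. By (2),
$$\delta\,|ha-2\bar b|=|G_{12}-\overline{G_{21}}|\le C\delta x_1^\theta .$$
If $x_1\to0$ along a subsequence, then $a\to0$ and $b\to0$, which is impossible. So $x_1$ and $|a|$ are bounded away from zero.

It follows that $v$ tends to $e_1$ up to a phase, so we may write $v,v'$ in terms of a parameter $\ell$ with $\delta\ell\to0$. Now $v'^*G=(\delta^2x_2)^rv'^*AY^s=o(\delta)$, because $2r>1$. The first entry of this row gives $b-\ell a=o(1)$, so $\ell$ is bounded.

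Thus $(x_1,x_2,\ell)$ stays in a compact subset of $(0,\infty)^2\times\mathbb C$, and every limit point solves the equation for $\delta=0$. By (4), that equation has the single solution $\zeta=z_0$. Hence, for small $\delta$, all solutions lie in $\mathcal O$, and $Y_0$ is the only one.

*Step 4: proof of (a).* Fix such a $\delta$, and set $A_0=A$ and $B_0=B$. By Lemma 2.1, compactness and uniqueness, $Y$ is close to $Y_0$ when $R$ is small. For some $\beta>0$ and some linear form $\lambda$, Taylor's formula gives
$$\operatorname{Re}T_{12}=\beta(z-z_\delta)^3+\lambda(\eta)+O\big(|z-z_\delta|^4+|z-z_\delta||\eta|+|\eta|^2\big).$$
Both $\operatorname{Re}T_{12}$ and $\eta$ are smooth functions of $R$ vanishing at $0$. Let $\varphi(R)$ be the linear part of $(\operatorname{Re}T_{12}-\lambda(\eta))/\beta$. Then
$$z-z_\delta=O(\|R\|^{1/3}),\qquad (z-z_\delta)^3=\varphi(R)+O(\|R\|^{4/3}).$$
Moreover, $Y-Y_0=(z-z_\delta)K+O(\|R\|^{2/3})$. Taking $\psi$ to be the differential of $z$ at $Y_0$ proves (a). We also see that $W_0'(Y_0)$ has kernel $\mathbb RK$ and range $\ker\varphi$.

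*Step 5: proof of (b).* By homogeneity, $W_0'(Y_0)Y_0=2Q_0\ne0$. So $K$ is not a multiple of $Y_0$.

Next, $\Delta(Y_0)[J]$ is the derivative of $GBG^*$ in the direction $\dot G=Y_0^rAJ$. As $\delta\to0$,
$$\delta D^{-1}\dot GD^{-1}=(D^{-1}Y_0^r)\,A\,(\delta JD^{-1})\to x_1^r\begin{bmatrix}1\\ \ell\end{bmatrix}e_2^T.$$
By (3), this is $x_2^{-s}$ times the $k$-derivative of $\Theta g$ at $\delta=0$. Consequently $\delta D^{-1}\Delta(Y_0)[J]D^{-1}\to x_2^{-s}\partial_kT$.

Since $\partial_kf_0\ne0$, the matrix $\partial_kT$ and the derivatives of $T$ in $(x_1,x_2,\ell)$ together span $\mathcal H^2$ when $\delta=0$. Spanning is an open condition. So, if $\delta$ was chosen small enough, $\Delta(Y_0)[J]$ is not in the range of $W_0'(Y_0)$, which is $\ker\varphi$. □

We fix these objects for the rest of the paper. For real $2\times2$ matrices $U,V$, define
$$\begin{aligned}E^+&:=UY_2^sV^T,& F^+(Y_1,Y_2)&:=\Delta(Y_1)[E^+],\\ E^-&:=-Y_2^sV^TY_1^{-s}UY_2^s,& F^-(Y_1,Y_2)&:=\Delta(Y_2)[E^-].\end{aligned}\tag{5}$$
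In Section 4 these appear as the influences of two coupled blocks on each other. The next lemma shows that, to first order along $K$, either influence can be switched on without the other.

**Lemma 3.2.** *There are real algebraic pairs $(U^+,V^+)$ and $(U^-,V^-)$ for which both $F^+$ and $F^-$ vanish at $(Y_0,Y_0)$ and, at $Y_i=Y_0+u_iK$,*
$$\big(\varphi(F^+),\varphi(F^-)\big)=\begin{cases}(u_2,0)+O(u_1^2+u_2^2)&\text{for }(U^+,V^+),\\(0,u_1)+O(u_1^2+u_2^2)&\text{for }(U^-,V^-).\end{cases}$$

*Proof.* Write $(Y_0+uK)^s=Z+u\dot Z+O(u^2)$. The derivative of $Y\mapsto Y^s$ at $Y_0$ is injective and sends $Y_0$ to $sZ$. So $\dot Z$ is not a multiple of $Z$.

Diagonalizing $Z$ and $\dot Z$ simultaneously, we find a real basis $a,b$ with
$$a^TZa=b^TZb=1,\qquad a^TZb=a^T\dot Zb=0.$$
The vectors $a'=a+b$ and $b'=a-b$ satisfy $a'^TZb'=0\ne a'^T\dot Zb'$.

The matrix $Z(ab^T-ba^T)Z$ is a nonzero multiple of $J$. By Theorem 3.1(b), after interchanging $a$ and $b$ if necessary,
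$$\varphi\big(\Delta(Y_0)[Zab^TZ]\big)\ne0.$$
Note that $Z(Y_0+uK)^{-s}Z=Z-u\dot Z+O(u^2)$. Up to second-order terms, the choice $U=Zaa'^T$, $V=Zbb'^T$ gives
$$E^+=u_2(a'^T\dot Zb')\,Zab^TZ,\qquad E^-=0,$$
and the choice $U=Za'b^T$, $V=Zb'a^T$ gives
$$E^+=0,\qquad E^-=u_1(a'^T\dot Zb')\,Zab^TZ.$$
Rescaling $V$ in each case completes the proof. □

## 4 Blocks on separated scales

We now consider matrices of order $2n$, partitioned into $2\times2$ blocks. Let $0<\tau\le2^{-C_1n}$, where $C_1$ is a sufficiently large constant. *The letter $\Gamma$ denotes a quantity of the form $\tau^{-Cn^2}$, where $C$ does not depend on $C_1$ and may change from line to line.* Put
$$\bar A=\operatorname{diag}(A_0,\ldots,A_0),\quad\bar B=\operatorname{diag}(B_0,\ldots,B_0),\quad\bar Q=\operatorname{diag}(\tau^{2}Q_0,\ldots,\tau^{2n}Q_0).$$

### 4.1 The uncoupled equation

**Lemma 4.1.** *Suppose $Y\succeq0$ and $\omega:=\|W(Y;\bar A,\bar B)-\bar Q\|\le1/\Gamma$, for a suitable $\Gamma$. Then*
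$$Y=e^{\Omega}\Lambda e^{-\Omega},\qquad\Lambda=\operatorname{diag}(\tau Y_1,\ldots,\tau^nY_n),\tag{6}$$
*where $\Omega$ is skew-Hermitian with zero diagonal blocks, $\|\Omega\|\le\Gamma\omega$, and $\|W_0(Y_i)-Q_0\|\le\Gamma\omega$ for all $i$.*

*Proof.* Write $W=W(Y;\bar A,\bar B)$. Its eigenvalues are within a factor $2$ of those of $\bar Q$. By Lemma 2.1, $\lambda_{2i-1}(Y)$ and $\lambda_{2i}(Y)$ are within a factor $C^n$ of $\tau^i$.

Fix $i<n$ and pass to $2i$th exterior powers, denoted by tildes. Divide $\tilde Y$ by its norm, and divide $\tilde W$ by the square of that norm. Then $\tilde Y$ has a unit eigenvector $v$ with eigenvalue $1$, and its other eigenvalues are at most $C^n\tau$.

The vector $e=e_1\wedge\cdots\wedge e_{2i}$ is an eigenvector of $\tilde A$ and $\tilde B$, and these have norm at most $C^n$. It is also the top eigenvector of the exterior power of $\bar Q$. Using Lemma 2.1 again, we obtain
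$$\|\tilde We-\beta e\|\le\Gamma\omega\quad\text{for some }\beta\ge C^{-n}.\tag{7}$$

Let $\pi=I-vv^*$ and $\alpha=\|\pi e\|=\|vv^*-ee^*\|$. If $e$ is an eigenvector of an operator $M$, then splitting $x$ along $e$ and $e^\perp$ gives
$$\|\pi Mx\|\le\|M\|\big(\|\pi x\|+2\alpha\|x\|\big).$$
Positive powers of $\tilde Y$ are contractions that commute with $\pi$. Apply the seven factors of $\tilde W$ to $e$ in turn, and use $\|\pi\tilde Y^r\|\le(C^n\tau)^r$ for the last one. This yields $\|\pi\tilde We\|\le C^n\tau^r\alpha$. Together with (7),
$$C^{-n}\alpha\le C^n\tau^r\alpha+\Gamma\omega .$$
Hence $\alpha\le\Gamma\omega$.

Now $|v^*e|$ is the product of the cosines of the principal angles between the top $2i$-dimensional spectral subspace of $Y$ and the span of $e_1,\ldots,e_{2i}$. So the projections onto these subspaces differ by at most $\alpha$.

Let $E_i$ be the spectral projection of $Y$ for $\lambda_{2i-1},\lambda_{2i}$, and let $P_i$ be the projection onto the $i$th block. We have shown that $\|E_i-P_i\|\le\Gamma\omega$. The unitary polar factor $O$ of $\sum_iE_iP_i$ satisfies $OP_iO^*=E_i$ and $\|O-I\|\le\Gamma\omega$.

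By the inverse function theorem, $O=e^\Omega e^{\Omega'}$, where $\Omega$ is as in the statement and $\Omega'$ is skew-Hermitian and block diagonal. The constants in this step do not depend on $n$, since taking the block diagonal part is a contraction. This gives (6). Finally,
$$W=W(\Lambda;\bar A,\bar B)+O(\|\Omega\|),\qquad W(\Lambda;\bar A,\bar B)=\operatorname{diag}(\tau^{2i}W_0(Y_i)),$$
which proves the last estimate. □

### 4.2 Coupling the blocks

Let $\mathsf U=(U_{ij})$ and $\mathsf V=(V_{ij})$ be real and strictly block upper triangular. Put
$$A=(I+\mathsf U)^T\bar A(I+\mathsf U),\qquad B=(I+\mathsf V)^T\bar B(I+\mathsf V).\tag{8}$$
Write $\xi=(\Omega,\mathsf U,\mathsf V)$, and let $\|\xi\|$ be the largest of the three norms. For $i<j$, write $\xi_{ij}=\xi_{ji}=(\Omega_{ji},U_{ij},V_{ij})$.

Fix a compact convex neighborhood $\mathcal B$ of $Y_0$ consisting of positive definite matrices. For $\mathbf Y=(Y_1,\ldots,Y_n)\in\mathcal B^n$ and $\|\xi\|\le1/2$, consider the block Cholesky factorization
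$$\mathcal W(\mathbf Y,\xi):=W(e^\Omega\Lambda e^{-\Omega};A,B)=(I+N)\operatorname{diag}(\tau^{2i}H_i)(I+N)^*,$$
where $N$ is strictly block lower triangular.

We call a real-linear or quadratic expression in $\xi_{ij}$ *tame* if its coefficients are functions of $(Y_i,Y_j)$ that are bounded by $C$, together with their first derivatives.

**Lemma 4.2.** *For $i<j$, put $t=\tau^{j-i}$. Then*
$$N_{ji}=\Omega_{ji}+t^rL_{ij}+\rho_{ji},\tag{9}$$
*and, for every $i$,*
$$H_i=W_0(Y_i)+\sum_{j\ne i}q_{ij}+\rho_i.\tag{10}$$
*These terms have the following properties.*

*(a) $L_{ij}$ is tame and linear in $\xi_{ij}$, and $q_{ij}$ is tame and quadratic in $\xi_{ij}$.*

*(b) If $i<j$ and $\Omega_{ji}=0$, then*
$$q_{ij}=t^sF^+(Y_i,Y_j)+t^{2s}\tilde q_{ij},\qquad q_{ji}=t^sF^-(Y_i,Y_j)+t^{2s}\tilde q_{ji},$$
*where $F^\pm$ are formed with $(U_{ij},V_{ij})$, and $\tilde q_{ij},\tilde q_{ji}$ are tame and quadratic.*

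*(c) The remainders satisfy*
$$\|\partial_{\mathbf Y}\rho_{ji}\|\le\Gamma\|\xi\|^2,\quad\|\partial_\xi\rho_{ji}\|\le\Gamma\|\xi\|,\quad\|\partial_{\mathbf Y}\rho_i\|\le\Gamma\|\xi\|^3,\quad\|\partial_\xi\rho_i\|\le\Gamma\|\xi\|^2.$$

*Proof.* The derivatives of $\mathcal W$ of order at most four are bounded by $\Gamma$, and $\mathcal W\succeq c\tau^{2n}I$. Each $N_{ji}$ and $H_i$ is obtained from a Schur complement of $\mathcal W$ by at most one further inversion and multiplication. So their derivatives of order at most four are also bounded by $\Gamma$.

Expand $N_{ji}$ to first order and $H_i$ to second order in $\xi$, and let $\rho_{ji},\rho_i$ be the Taylor remainders. Then (c) holds.

Conjugating $\xi$ by a matrix $\operatorname{diag}(\pm I_2)$ conjugates $N$ and fixes every $H_i$. Therefore the linear part of $N_{ji}$ involves only $\xi_{ij}$. Also, $H_i$ has no linear part, and its quadratic part has no products of blocks belonging to different pairs of indices.

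To find the terms belonging to one pair, set the other blocks of $\xi$ to zero. Then $\mathcal W$ splits as a direct sum. By homogeneity, we are reduced to two blocks with $\Lambda=\operatorname{diag}(Y_1,tY_2)$. In this case
$$H_1=\mathcal W_{11},\qquad N_{21}=\mathcal W_{21}\mathcal W_{11}^{-1},\qquad H_2^{-1}=(t^2\mathcal W^{-1})_{22},$$
and
$$t^2\mathcal W^{-1}=W\big(e^\Omega\operatorname{diag}(tY_1^{-1},Y_2^{-1})e^{-\Omega};A^{-1},B^{-1}\big).$$
Both $\mathcal W$ and $t^2\mathcal W^{-1}$ are polynomials in $t^r,t^s$ whose coefficients are smooth in $(Y_1,Y_2,\xi)$. Hence the quadratic parts of $H_1$ and $H_2$ are tame.

Next, $\mathcal W=e^\Omega\Lambda^r\mathcal M\Lambda^re^{-\Omega}$, where $\mathcal M$ is a polynomial of the same kind and is block diagonal at $\xi=0$. To first order in $\xi$,
$$\mathcal W_{21}=\Omega_{21}W_0(Y_1)-t^2W_0(Y_2)\Omega_{21}+t^rY_2^r\mathcal M_{21}Y_1^r.$$
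This gives (9) and completes (a).

For (b), set $\Omega=0$, $U=U_{12}$ and $V=V_{12}$. Block multiplication gives the exact formulas
$$H_1=Y_1^rA_0\Big[(Y_1^s+t^sE^+)B_0(Y_1^s+t^sE^+)^*+t^{2s}UY_2^sB_0Y_2^sU^T\Big]A_0Y_1^r,$$
$$H_2^{-1}=Y_2^{-r}A_0^{-1}\Big[PB_0^{-1}P^*+t^{2s}U^TY_1^{-s}B_0^{-1}Y_1^{-s}U\Big]A_0^{-1}Y_2^{-r},$$
where $P=Y_2^{-s}+t^sU^TY_1^{-s}V$. Since $(P^*)^{-1}=Y_2^s+t^sE^-+O(\|\xi\|^4)$, the quadratic parts are as stated. □

## 5 The main result

We first embed cubic systems in word equations. The map $w\mapsto w^{[3]}+Mw$ below is weakly homogeneous in the sense of [6], with leading term $w^{[3]}$.

**Theorem 5.1.** *Let $M\in[-1,1]^{n\times n}$, $p\in[-1,1]^n$ and $0<\nu<1$ be rational, with $M_{ij}M_{ji}=0$ for all $i,j$, including $i=j$. In polynomial time one can compute rational positive definite $A,B,Q\in\mathcal S^{2n}$, a rational $\mu>0$, and a rational affine map $\mathcal D:\mathcal H^{2n}\to\mathbb R^n$ with the following property. If*
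$$0\preceq Y\in\mathcal H^{2n}\quad\text{and}\quad\|W(Y;A,B)-Q\|\le\mu,$$
*then $w=\mathcal D(Y)$ satisfies*
$$\|w^{[3]}+Mw+p\|_\infty\le\nu.$$
*The eigenvalues of $A$ and $B$ lie in $[1/C,C]$.*

*Proof.* Let $\tau$ be the largest power of $1/2$ not exceeding $(2^{-n}\nu)^{C_1}$, and let $\varepsilon=\tau^{C_2n^2}$. The integer $C_2$ is chosen so that $\Gamma\varepsilon\le\tau^n$ for each of the finitely many quantities $\Gamma$ below. We first construct algebraic data, and round them at the end.

*Step 1: the data.* For $i<j$ and $t=\tau^{j-i}$, put
$$(U_{ij},V_{ij})=\varepsilon t^{-s/2}\begin{cases}(U^+,\,M_{ij}V^+)&\text{if }M_{ij}\ne0,\\(U^-,\,M_{ji}V^-)&\text{otherwise.}\end{cases}$$
Define $A,B$ by (8). The leading terms in Lemma 4.2(b) then have the form $\varepsilon^2F_{ij}$ and $\varepsilon^2F_{ji}$. For all $i\ne j$, the function $F_{ij}$ of $(Y_i,Y_j)$ has derivatives of order at most two bounded by $C$. By Lemma 3.2 it vanishes at $(Y_0,Y_0)$, and
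$$\varphi(F_{ij})=M_{ij}u_j+O(u_i^2+u_j^2)\quad\text{at }Y_i=Y_0+u_iK,\ Y_j=Y_0+u_jK.\tag{11}$$

Let $\xi^0=(0,\mathsf U,\mathsf V)$, and let $N^0,H_i^0$ be the factors of $\mathcal W((Y_0,\ldots,Y_0),\xi^0)$. Let $R_0$ be the multiple of $\Delta(Y_0)[J]$ with $\varphi(R_0)=1$. Define
$$Q=(I+N^0)\operatorname{diag}\big(\tau^{2i}(H_i^0-\varepsilon^3p_iR_0)\big)(I+N^0)^T.$$
The matrices $A,B,Q$ are real and within $\Gamma\varepsilon$ of $\bar A,\bar B,\bar Q$. In particular, they are positive definite, and the claim about eigenvalues holds.

*Step 2: locating the solutions.* Suppose $Y\succeq0$ and $\|W(Y;A,B)-Q\|\le\varepsilon^4$. By Lemma 2.1, $\|Y\|\le C$, and so $\|W(Y;\bar A,\bar B)-\bar Q\|\le\Gamma\varepsilon$.

By Lemma 4.1, $Y$ has the form (6) with $\|\Omega\|\le\Gamma\varepsilon$ and $\|W_0(Y_i)-Q_0\|\le\Gamma\varepsilon$. By Theorem 3.1(a), all $Y_i$ lie in $\mathcal B$, and
$$\eta:=\varepsilon+\max_i\|Y_i-Y_0\|\le1.$$
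Thus $W(Y;A,B)=\mathcal W(\mathbf Y,\xi)$, where $\xi=(\Omega,\mathsf U,\mathsf V)$ has norm at most $\Gamma\varepsilon$. Near $\bar Q$, the block Cholesky factors are Lipschitz functions of the matrix, with constant $\Gamma$. Hence
$$N=N^0+O(\Gamma\varepsilon^4),\qquad H_i=H_i^0-\varepsilon^3p_iR_0+O(\Gamma\varepsilon^4).\tag{12}$$

*Step 3: the off-diagonal equations.* Subtract (9) at the base point from (9) at $(\mathbf Y,\xi)$. By (12) and Lemma 4.2,
$$\|\Omega_{ji}\|\le Ct^r\|\Omega_{ji}\|+Ct^{r-s/2}\varepsilon\eta+\Gamma\varepsilon^2\eta+\Gamma\varepsilon\|\Omega\|.$$
Absorb the first term and take the maximum over $i<j$. This gives $\|\Omega\|\le\Gamma\varepsilon\eta$. Substituting this bound back, we get
$$\|\Omega_{ji}\|\le Ct^{r-s/2}\varepsilon\eta.\tag{13}$$

*Step 4: the diagonal equations.* Subtract (10) at the base point from (10) at $(\mathbf Y,\xi)$. There are three error terms.

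- By (13), replacing $\Omega_{ji}$ by zero changes $q_{ij}$ and $q_{ji}$ by at most $C\|\Omega_{ji}\|\,\varepsilon t^{-s/2}\le Ct^{r-s}\varepsilon^2\eta$.
- The terms $t^{2s}\tilde q$ differ from their values at the base point by at most $Ct^s\varepsilon^2\eta$.
- The remainder $\rho_i$ differs from its value at the base point by at most $\Gamma\varepsilon^3\eta$.

Put $\sigma=\min\{s,r-s\}>0$ and $R_i=W_0(Y_i)-Q_0$. Using (12), we obtain
$$R_i=-\varepsilon^3p_iR_0-\varepsilon^2\sum_{j\ne i}F_{ij}+O\big((n\tau^\sigma+\Gamma\varepsilon)\varepsilon^2\eta\big).\tag{14}$$
In particular, $\|R_i\|\le Cn\varepsilon^2\eta$. Theorem 3.1(a) gives $\|Y_i-Y_0\|^3\le C\|R_i\|$. Therefore $\eta^3\le Cn\varepsilon^2\eta$, that is,
$$\eta\le C\sqrt n\,\varepsilon .$$

Let $u_i=\psi(Y_i-Y_0)$. By Theorem 3.1(a) once more,
$$|u_i|\le C\sqrt n\,\varepsilon,\qquad Y_i=Y_0+u_iK+O(n\varepsilon^2),\qquad u_i^3=\varphi(R_i)+O(n^2\varepsilon^4).$$
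Apply $\varphi$ to (14), use (11), and divide by $\varepsilon^3$. The result is
$$\big\|(u/\varepsilon)^{[3]}+M(u/\varepsilon)+p\big\|_\infty\le Cn^{3/2}\tau^\sigma+\Gamma\varepsilon.\tag{15}$$

*Step 5: decoding and rounding.* The commutator $[\Omega,\Lambda]$ has zero diagonal blocks. So the $i$th diagonal block $Y_{[ii]}$ of $Y$ equals $\tau^iY_i+O(\|\Omega\|^2)$. Define
$$\mathcal D(Y)_i:=\varepsilon^{-1}\psi\big(\tau^{-i}Y_{[ii]}-Y_0\big).$$
Then $\mathcal D(Y)=u/\varepsilon+O(\Gamma\varepsilon)$, and (15) also holds for $\mathcal D(Y)$.

Finally, replace $A,B,Q$ and the coefficients of $\mathcal D$ by rational approximations within $\varepsilon^5$, and take $\mu=\varepsilon^5$. By Lemma 2.1, a matrix $Y\succeq0$ with residual at most $\mu$ for the rounded data has norm at most $C$. Its residual for the original data is therefore at most $\varepsilon^4$. Rounding $\mathcal D$ adds $O(\Gamma\varepsilon)$ to (15). For large $C_1$, the total error is at most $\nu$.

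The precision required is $O(n^2(n+\log(1/\nu)))$ bits. The data arise from $M$, $p$, fixed algebraic numbers and rational powers of $\tau$ by polynomially many matrix operations, and all inverses used have norm at most $\Gamma$. So the construction takes polynomial time. □

**Theorem 5.2.** *Suppose $\mathbf r$ is not elementary. From an instance $(L,q,\nu)$ of AVI in dimension $d$, one can compute in polynomial time a real instance of $\mathrm{WORD}(\mathbf r)$, of order $O(d\log(2d/\nu))$, and a rational affine map $\mathcal D_1$ into $\mathbb R^d$, with the following property. For every Hermitian $X\succeq0$ whose residual is within the tolerance, the point*
$$\Pi_{[-1,1]^d}\big(\mathcal D_1(X^{\gamma/2})\big)$$
*solves the instance of AVI. At most two of the letters $A_j$ differ from the identity.*

*Proof.* *From AVI to a cubic system.* Put $b=d+1$ and $\omega=\nu/(2d(d+2))$. Choose $k\ge3$, with $k=O(\log(2d/\nu))$, so that $K_0:=3^k$ satisfies
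$$(1+\omega)^{K_0}>2b^2,\qquad(1-\omega)^{K_0}\le\omega.$$
Consider the following system in $w^{(1)},\ldots,w^{(k)}\in\mathbb R^d$:
$$(w^{(l)})^{[3]}-w^{(l+1)}=0\quad(l<k),\qquad (w^{(k)})^{[3]}+Lw^{(1)}+q=0.$$
Since $k\ge3$, it has the form required in Theorem 5.1.

Suppose $w$ solves it with error at most $\nu':=\omega(2b+2)^{-2k}$. Then $\|w\|_\infty^3\le d\|w\|_\infty+2$, so $\|w\|_\infty\le b$. Let $y=w^{(1)}$. Each successive cubing multiplies the accumulated error by at most $3(b+1)^2$ and adds at most $\nu'$. Hence
$$\|y^{[K_0]}+Ly+q\|_\infty\le\omega.$$
It follows that $|y_i|^{K_0}\le2b^2$, and so $|y_i|\le1+\omega$.

Let $\bar y$ be the projection of $y$ onto the cube. For $|x_i|\le1$,
$$-y_i^{K_0}(x_i-\bar y_i)\ge-2\omega,$$
as one checks separately for $|y_i|\ge1$, for $1-\omega<|y_i|<1$, and for $|y_i|\le1-\omega$. Also $\|L\bar y+q+y^{[K_0]}\|_\infty\le(d+1)\omega$. Therefore, for every $x$ in the cube,
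$$\langle L\bar y+q,x-\bar y\rangle\ge-2d(d+2)\omega=-\nu.$$

*From the cubic system to the word.* As $\mathbf r$ is not elementary, there is an index $j\in\{2,\ldots,m\}$ such that
$$\alpha:=r_j+\cdots+r_m\ \ne\ \beta:=r_1+\cdots+r_{j-1}.$$
Indeed, equality can hold for at most one $j$. Set all letters other than $A_1$ and $A_j$ equal to $I$. Then
$$S(X)=X^\alpha A_jX^\beta A_1X^\beta A_jX^\alpha.$$
Put $Y=X^{\alpha+\beta}=X^{\gamma/2}$, $r=\max\{\alpha,\beta\}/(\alpha+\beta)$ and $s=1-r$. Let $A,B,Q,\mu,\mathcal D$ be given by Theorem 5.1 for the system above and the accuracy $\nu'$. Let $\mathcal D_1$ consist of the first $d$ components of $\mathcal D$.

If $\alpha>\beta$, take $A_j=A$ and $A_1=B$, with right side $Q$ and tolerance $\mu$. Then $S(X)=W(Y;A,B)$, as required.

If $\alpha<\beta$, take $A_j=A$ and $A_1=Q^{-1}$, with right side $B^{-1}$. With $G=Y^rAY^s$, we have $S(X)=G^*Q^{-1}G$. The square matrix $\Theta=Q^{-1/2}GB^{1/2}$ satisfies $\|\Theta\Theta^*-I\|=\|\Theta^*\Theta-I\|$. Hence
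$$\|W(Y;A,B)-Q\|\le\|Q\|\,\|B\|\,\|S(X)-B^{-1}\|,$$
and the tolerance $\mu/(\operatorname{tr}Q\cdot\operatorname{tr}B)$ suffices. □

**Remark 1.** The strict inequality $r>s$ is used both for the cusp and for the coupling. In Step 4 of Theorem 5.1, the intended influence between two blocks carries the factor $t^s$, while the unintended influence through $\Omega$ carries the factor $t^r$.

## 6 Membership in PPAD

For the upper bound we follow [6] in treating the word equation as a variational inequality. We need an explicit bound on the solutions. The next lemma is a quantitative form of the strict copositivity proved in [6, Theorem 9.4]; compare [1, Lemma 6.1 and Proposition 8.2].

**Lemma 6.1.** *Suppose $\kappa\ge2$ and $\kappa^{-1}I\preceq A_j\preceq\kappa I$ for all $j$. If $X\succeq0$ and $v$ is a unit eigenvector for the eigenvalue $\|X\|$, then*
$$v^*S(X)v\ge\kappa^{-C}\|X\|^\gamma,$$
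*where $C$ depends only on $\mathbf r$.*

*Proof.* By homogeneity, assume $\|X\|=1$. Put $v_m=v$ and $v_{j-1}=X^{r_{j-1}}A_jv_j$. Then $v^*S(X)v=v_1^*A_1v_1$. Each $v_j$ equals $Xy_j$ for some $y_j$ with $\|y_j\|\le\kappa^m$. So
$$\kappa^{-1}\|v_j\|^2\le v_j^*A_jv_j\le\kappa^m\|XA_jv_j\|.$$
Jensen's inequality gives $\|Xz\|^a\le\|X^az\|\,\|z\|^{a-1}$ for $a\ge1$. Taking $z=A_jv_j$ and $a=r_{j-1}$, we get $\|v_{j-1}\|\ge\kappa^{-C}\|v_j\|^{2a}$. The claim follows after $m-1$ steps. □

**Proposition 6.2.** *For all positive integers $r_1,\ldots,r_m$, both versions of $\mathrm{WORD}(\mathbf r)$ are in PPAD.*

*Proof.* Choose $\kappa\ge2$, of polynomial bit length, so that all letters and $Q$ lie between $\kappa^{-1}I$ and $\kappa I$. With $C$ from Lemma 6.1, choose an integer $R$ of polynomial bit length such that $\kappa^{-C}R^\gamma\ge\kappa+2$. Let
$$\mathcal K=\{X:0\preceq X\preceq RI\}.$$
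On $\mathcal K$, the map $S$ is Lipschitz in the Frobenius norm, with constant $\ell=\gamma R^{\gamma-1}\kappa^{2m}$. The projection $\Pi=\Pi_{\mathcal K}$ clips eigenvalues to $[0,R]$. On the box of matrices whose real coordinates lie in $[-R,R]$, define
$$T(Z):=\Pi\big(\Pi Z-S(\Pi Z)+Q\big).$$

This is a Lipschitz self-map of the box, and it can be evaluated to any precision in polynomial time. Interpolate rounded values of $T$ affinely on the standard triangulation of an exponentially fine grid. This gives a uniformly close map to which (F2) applies. So, for $\omega$ given in binary, finding $Z$ with $\|T(Z)-Z\|_F\le\omega$ is in PPAD.

Take $\omega$ so that $\omega':=(1+\ell)\omega<\min\{1/\kappa,\mu/2\}$. Put
$$X=T(Z),\qquad P=\Pi Z-S(\Pi Z)+Q-X.$$
Since $\|\Pi Z-X\|_F\le\omega$, we have $\|P-(Q-S(X))\|\le\omega'$. By the description of $\Pi$, the matrix $P$ commutes with $X$. It is negative semidefinite on $\ker X$, positive semidefinite on $\ker(X-RI)$, and zero on the other eigenspaces.

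A unit vector $v\in\ker X$ would give $v^*Pv\ge1/\kappa-\omega'>0$. A unit vector $v\in\ker(X-RI)$ would give $v^*Pv\le\kappa-(\kappa+2)+\omega'<0$, by Lemma 6.1. Both are impossible. Hence $P=0$, $X\succ0$, and $\|S(X)-Q\|\le\mu/2$.

A sufficiently accurate rational approximation of $X$, plus a small multiple of $I$, is the required output. □

## 7 The complexity of symmetric word equations

**Theorem 7.1.** *Fix positive integers $\mathbf r=(r_1,\ldots,r_m)$. The following hold for both the real and the complex version of $\mathrm{WORD}(\mathbf r)$.*

*(a) If $m=1$, or if $m=2$ and $r_1=r_2$, the problem is solvable in polynomial time.*

*(b) In every other case it is PPAD-complete. It remains so for real data in which at most two letters differ from the identity.*

*Proof.* The equation $XAX=Q$ has the well-known positive definite solution
$$\Phi_A(Q)=A^{-1/2}(A^{1/2}QA^{1/2})^{1/2}A^{-1/2}.$$
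If $m=1$, take $X=\Phi_{A_1}(Q)^{1/r_1}$. If $m=2$ and $r_1=r_2$, then
$$S(X)=(X^{r_1}A_2X^{r_1})A_1(X^{r_1}A_2X^{r_1}),$$
and we take $X=\Phi_{A_2}(\Phi_{A_1}(Q))^{1/r_1}$. With $\kappa$ as in Proposition 6.2, all the positive definite matrices in these formulas have eigenvalues in $[\kappa^{-C},\kappa^C]$. So polynomially many bits of precision suffice. This proves (a).

Part (b) follows from (F1), Theorem 5.2 and Proposition 6.2. □

**Example 1.** For $\mathbf r=(2,1)$, the equation is
$$XAX^2BX^2AX=Q,$$
and the corresponding problem is PPAD-complete. Here $r=2/3$ and $s=1/3$, and the limiting cusp of Section 3 is the triple zero $z=\sqrt3$ of
$$2z-\sqrt3\,4^{2/3}(1+z^2)^{1/3}+2\sqrt3.$$
Every word (1) with positive integer exponents and degree less than six is elementary. So hardness begins at degree six, the degree at which uniqueness first fails [1, 10].

**Concluding Remarks.** The passage from word equations to variational inequalities in [6] can be reversed, for affine inequalities over cubes, for every nonelementary choice of positive integer exponents. Unless every problem in PPAD is solvable in polynomial time, no algorithm solves these word equations in time polynomial in the size of the data and the number of digits required.

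The reduction uses an exponentially small tolerance, one exponentially ill-conditioned matrix, and two independent letters. We do not know whether hardness persists for polynomially conditioned data with inverse polynomial relative tolerance, or when all letters are powers of a single matrix.
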